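# A Sharp Critical Loss for Warm-Started Quantum State Learning in Deep Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a deep quantum neural network (QNN) be trained from an initial state of high fidelity? We answer this question for polynomial-size circuits in which trainable rotations alternate with frozen random blocks. With high probability, and simultaneously for all pure and mixed targets, every non-global critical point has fidelity at most $2\mathcal L_{\min}$, up to a small error. Here $\mathcal L_{\min}$ is the best loss the network can attain. From every starting point above this fidelity, gradient descent converges to the global optimum at a rate independent of the qubit count and the depth. Thus any initial loss below $1/3$ suffices for an arbitrary target, and inverse-polynomial fidelity suffices for a representable target. The constants $2$ and $1/3$ are optimal. The proof shows that these scrambling circuits embed a manifold of product states almost isometrically. We also settle a question of Zhang, Zhu, Jing and Wang: constant-loss sections of a random circuit become subspace designs only at depth $2^N$, up to polynomial factors in the qubit count $N$.

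## 1 Introduction

Randomly initialized deep QNNs have exponentially small gradients [1]. A common remedy is a warm start, that is, an initial state that already overlaps the target. The quality of a warm start is measured by its fidelity, because its distance from the optimal parameters is unknown. One therefore wants to know how much fidelity is enough.

Zhang, Zhu, Jing and Wang [2] studied landscapes conditioned on this information. They fix a parameter point and draw a random target with a prescribed overlap. Once the loss is below $1-2^{-N}$, the point is an approximate local minimum with overwhelming probability. Their targets, however, cannot be represented by the network. This leaves open whether a warm start leads to the best state that the network *can* represent. They also leave open the case of mixed targets, and the depth at which circuits conditioned on their loss form subspace designs.

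We address these questions. Our contributions are as follows.

- We determine the critical loss for QNNs with frozen random blocks. For every target, no trap has fidelity above $2\mathcal L_{\min}$, up to a small error (Theorem 2). The constant is sharp (Proposition 3).
- We prove that gradient descent reaches the global optimum from every start above this threshold, using polynomially many copies of the target (Corollary 4). The same circuits can have barren plateaus.
- We prove a uniform formula for the overlaps of these QNNs, using only logarithmically many frozen layers per parameter (Theorem 1).
- For arbitrary architectures of Haar-distributed gates, we show that most constant-loss sections have large gradients. They need exponential depth to form subspace designs (Theorem 5).

### 1.1 Related works

Warm-start guarantees give gradient variance or approximate convexity in shrinking patches of parameter space [3, 4], or convergence inside a locally convex ball [5]. Haug and Kim [6] proposed a Gaussian form for the overlaps of deep circuits, supported it numerically, and inferred trainability at bounded fidelity. Global convergence for deep unstructured circuits is known with exponentially many parameters [7]. With fewer parameters, traps are abundant [8, 9]. To our knowledge, no earlier theorem gives global convergence for polynomial-size scrambling circuits from a condition on the initial fidelity alone.

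The closest geometric result concerns product states. Bakshi et al. [10] show that local optimization finds the closest product state once the fidelity exceeds $2/3$. That constant, and the use of Hamming-weight expansions, come from their work. Our inequality extends down to arbitrarily small fidelities and is stable enough to transfer to deep circuits.

We use the spectral gap theorem of Baer and Haah [11], which strengthens [12]. Our union bound over intervals is inspired by Schulman's tree codes [13].

## 2 Basics and notations

Let $d=2^N$ and $\tau=\operatorname{tr}/d$. We write $\|\cdot\|$ for the Euclidean and operator norms. The Hilbert–Schmidt norm is $\|\cdot\|_2$, with $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. The letter $C$ denotes sufficiently large absolute constants.

### 2.1 Framework of quantum neural networks

We consider

$$\mathbf U(\theta)=R_DW_D\cdots R_1W_1,\qquad R_l=\prod_{\mu\in\text{layer }l}e^{-i\theta_\mu\Omega_\mu}.$$

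Each trainable layer has between $1$ and $n$ generators $\Omega_\mu$, which are non-identity Pauli strings with disjoint supports. For example, $n=N$ allows an $R_y$ rotation on every qubit. There are $M\ge n$ independent angles in total. The blocks $W_l$ are frozen.

Let $|\psi(\theta)\rangle$ be the output state. For a target density matrix $\rho$, put

$$F(\theta)=\langle\psi(\theta)|\rho|\psi(\theta)\rangle,\qquad \mathcal L=1-F,\qquad \mathcal L_{\min}=\min_\theta\mathcal L(\theta).$$

These functions have period $\pi$ in each angle.

## 3 Global characterization of quantum state learning in QNNs

Section 3.1 introduces the ensemble, and Section 3.2 states the main theorem. Section 3.3 derives training guarantees. Section 3.4 treats constant-loss sections.

### 3.1 Ensemble of the frozen blocks

A *step* is one of the following two random unitaries, with the choice fixed throughout:

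- two consecutive layers of a one-dimensional brickwork circuit of Haar-random two-qubit gates;
- a rotation about a uniformly random non-identity Pauli string by a uniformly random angle.

Each $W_l$ consists of $\ell$ independent steps, with $\ell$ even. The blocks are drawn independently, once and for all. Fix $0<\eta\le1/2$ and assume

$$N\ge C\log(M/\eta),\qquad \ell\ge Cn\log(M/\eta).\tag{1}$$

We allow three kinds of input state:

- **(a)** A maximally entangled state with $N$ reference qubits. This covers learning a unitary from the Choi state of a possibly noisy channel.
- **(b)** The state prepared from $|0\rangle^{\otimes N}$ by $\ell_0\ge C(N+M\log(M/\eta))$ further frozen steps.
- **(c)** Any fixed pure $N$-qubit state, provided that $\ell\ge CnN$.

With $n=1$ and brickwork steps, case (b) is a random circuit of depth $O(N+M\log(M/\eta))$ with $M$ trainable gates inserted. In case (c), one may take $\eta=M2^{-N/C}$, which is exponentially small for polynomial $M$.

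**Theorem 1.** *Put $\kappa=\eta/(100M)$. With probability at least $1-\eta$ over the frozen gates,*

$$\Big|\langle\psi(\theta')|\psi(\theta)\rangle-\prod_{\mu=1}^M\cos(\theta_\mu-\theta'_\mu)\Big|\le\kappa^2\qquad\text{for all }\theta,\theta'.\tag{2}$$

The product of cosines is the overlap of two real product states on $M$ qubits. Here $M$ may be exponentially larger than $N$.

A direct union bound does not prove (2). A single block fails to scramble with a probability far too large to sum over all parameter values. We instead consider a shortest interval of layers across which an error builds up. Its minimality forces mixing from both ends. This makes its probability exponentially small in its length, which pays for the parameters inside it. Details are in Appendix B.1.

### 3.2 Absence of local minima below the critical loss

**Theorem 2.** *Suppose that (2) holds. Let $\rho$ be any target, let $\theta^\star$ minimize $\mathcal L$, and put $\delta=\theta-\theta^\star$. Then, for every $\theta$,*

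$$\sum_\mu\sin\delta_\mu\cos\delta_\mu\,\partial_\mu\mathcal L(\theta)\ \ge\ \gamma(\theta)\sum_\mu\sin^2\delta_\mu,\qquad \gamma(\theta):=F(\theta)-2\mathcal L_{\min}-\eta.\tag{3}$$

*In particular, any critical point with $F>2\mathcal L_{\min}+\eta$ equals $\theta^\star$ modulo $\pi$. Moreover, the Hessian of $\mathcal L$ is everywhere at most $4I$, and*

$$\|\nabla\mathcal L(\theta)\|^2\ge\tfrac15\gamma(\theta)^2\,(\mathcal L(\theta)-\mathcal L_{\min})\qquad\text{whenever }\gamma(\theta)>0.\tag{4}$$

Both the target and the starting point may depend arbitrarily on the frozen gates. Two cases are of particular interest.

- **Arbitrary targets.** Since $\gamma\ge1-3\mathcal L-\eta$, there is no trap with loss below $(1-\eta)/3$.
- **Representable targets.** If $\mathcal L_{\min}=0$, there is no trap with fidelity above $\eta$.

In outline, (2) lets us replace $\rho$ by a target for product states. We expand the current state by its number of excitations relative to the optimum. Optimality removes the leading interference with single excitations. The factor $2$ then comes from the inequality $k^2\le2k(k-1)$ for $k\ge2$. Appendix B.2 gives the proof.

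**Proposition 3.** *For every $s>0$ there is an $M_0$ with the following property. If $M\ge M_0$ and (2) holds, then some pure target has a non-global local minimum with loss below $1/3+s$.*

At such a trap, $F/\mathcal L_{\min}>(2/3-s)/(1/3+s)$. Hence neither $1/3$ nor $2$ can be improved.

The logarithm in the block length is also needed in general. Take Pauli steps, $n=1$, equal generators and $\ell\le\frac12\log_3M$. Each step commutes with the generator with probability at least $1/3$. With probability tending to one, some entire block between two layers does so. Those two angles then enter only through their sum, and (3) fails for representable targets.

### 3.3 Implication on the learnability of QNNs

Equation (4) is a Polyak–Łojasiewicz inequality [14] on an entire sublevel set.

**Corollary 4.** *Suppose that (2) holds and that $\gamma=\gamma(\theta^{(0)})>0$.*

1. *Gradient descent with step size $1/4$ satisfies $\mathcal L(\theta^{(k)})-\mathcal L_{\min}\le e^{-\gamma^2k/40}$.*
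2. *Updating only the coordinate with the largest absolute derivative gives the bound $e^{-\gamma^2k/(40M)}$.*
3. *For $0<\epsilon\le\gamma$, gradient descent with swap-test estimates reaches loss $\mathcal L_{\min}+\epsilon$ with probability $0.99$, using $\widetilde O(M^2\gamma^{-4}\epsilon^{-1})$ copies of $\rho$.*

Part 2 covers adaptive training that activates the rotations greedily and then re-optimizes without raising the loss.

These guarantees coexist with barren plateaus. Appendix B.4 shows that, for every target and uniformly random $\theta$,

$$\mathbb E(\partial_\mu\mathcal L)^2\le8(2^{-M}+\kappa^2).\tag{5}$$

In case (c) with $M\ge N$, this is exponentially small in $N$.

Our results are consistent with [2]. Lemma 1 of that paper gives $\mathbb E\|\nabla\mathcal L\|^2=O(M/d)$ at the reference point. For our circuits, at any fixed fidelity above $2/3$ and for small $\eta$, (4) then gives $\mathbb E(\mathcal L-\mathcal L_{\min})=O(M/d)$. Training stalls there because the point is already nearly globally optimal within the ansatz.

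### 3.4 Constant-loss sections of arbitrary circuits

The authors of [2] suggest a second reading of their calculation. If random parameters conditioned on the loss formed a subspace 2-design, almost every point of a constant-loss section would be a local minimum. They ask what depth this requires.

Consider any circuit with $K\ge2$ trainable gates, each independently Haar-distributed on $SU(2)$ or $SU(4)$. Arbitrary fixed gates may lie between them, and the last gate is trainable. Gradients are taken along $g\mapsto e^{-isP}g$, for each gate $g$ and each non-identity Pauli string $P$ on its qubits.

Fix a pure target $|\phi\rangle$ with maximal fidelity $F_{\max}>0$, and write

$$|\psi\rangle=a|\phi\rangle+\sqrt{1-F}\,|\psi^\perp\rangle.$$

We read the question as one about output states. An ensemble is a *subspace $t$-design with relative error $\epsilon$* if $\mathbb E|\psi^\perp\rangle\langle\psi^\perp|^{\otimes t}$ lies between $1-\epsilon$ and $1+\epsilon$ times its Haar value on $\phi^\perp$.

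**Theorem 5.**

1. *Let $0<s<1/2$. For all $f\in(0,F_{\max})$ outside a set of Lebesgue measure $2s$,*
$$\mathbb E\big[\|\nabla\mathcal L\|^2\mid F=f\big]\ge\frac{sf}{C\log(K/s)}.$$
2. *The set of $f\in(0,F_{\max})$ for which the section $\{f<F\le f+1/d\}$ is a subspace 1-design with relative error $1$ has measure at most $CK(N+\log K)/d$.*
3. *For a brickwork circuit of at least $CNd$ steps, every such section with $0\le f\le1-2/d$ is a subspace 2-design with relative error $1/d$.*

The depth needed to obtain subspace 2-designs at a constant fraction of loss values is therefore between $\Omega(2^N/N^2)$ and $O(N2^N)$.

Each gradient component is at most $1$ in absolute value. For polynomial-size circuits, part 1 thus shows that, at most loss values, an inverse-polynomial fraction of the section has an inverse-polynomial gradient. The proportion of local minima there cannot be exponentially close to one.

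## 4 Conclusion and outlook

For QNNs with frozen random blocks, a warm start succeeds once its fidelity exceeds twice the approximation error of the ansatz. This gives a sharp critical loss of $1/3$ for arbitrary targets. For representable targets, it turns any non-negligible overlap into accurate learning.

The theorem does not supply the warm start, and its constants $C$ are not practical. It also does not cover circuits in which every gate is trainable. For those, Theorem 5 gives large gradients on average over most constant-loss sections. Whether a typical point of such a section flows to the global optimum remains open.

# Appendix

## A Preliminaries

### A.1 Spectral gap and concentration

We use two external results.

**Spectral gap** [11, Theorem 1.3]. There is an absolute constant $\lambda<1$ such that either kind of step $G$ satisfies

$$\|\mathbb E\,\pi(G)-\mathbb E_{\rm Haar}\,\pi(V)\|\le\lambda\tag{S1}$$

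in every finite-dimensional unitary representation $\pi$ of $SU(d)$. Brickwork steps include a random central phase, which has no physical effect. Taking adjoints gives the same bound for $G^\dagger$.

**Concentration** [15, Corollary 17]. If $h:U(d)\to\mathbb R$ is $b$-Lipschitz in $\|\cdot\|_2$, then $\Pr_{\rm Haar}(h\ge\mathbb Eh+s)\le e^{-ds^2/(12b^2)}$. Integrating, for real or complex $h$,

$$\big(\mathbb E|h-\mathbb Eh|^{2t}\big)^{1/2t}\le Cb\sqrt{t/d}.\tag{S2}$$

### A.2 Mixing under a constraint

A *walk* starts from a fixed matrix with $\|X_0\|_2\le1$ and evolves by

$$X_r=A_rG_rX_{r-1}G_r^\dagger A'_r.$$

Here $A_r,A'_r$ are fixed unitaries, and the $G_r$ are independent steps or inverses of steps.

**Lemma S1.** *Fix an integer $t\ge1$. Let $\mathcal G$ be a closed set of matrices on which $\mathbb E_{\rm Haar}|\langle X,VXV^\dagger\rangle|^{2t}\le\alpha$. Let $E$ be the event that a walk satisfies $X_0,\dots,X_{q-1}\in\mathcal G$. Define $\mathcal G',\alpha',E'$ likewise for an independent walk $Y$. Then*

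$$\mathbb E\big[1_E1_{E'}|\langle Y_q,X_q\rangle|^{2t}\big]\le\sqrt{(\alpha+\lambda^{2q})(\alpha'+\lambda^{2q})}.$$

**Proof.** Regard matrices as vectors and write $[X]=|X^{\otimes t}\rangle\langle X^{\otimes t}|$. Put

$$\sigma_r=\mathbb E\big(1_{X_0,\dots,X_{r-1}\in\mathcal G}\,[X_r]\big),\qquad \bar\sigma_r=\mathbb E\big(1_{X_0,\dots,X_r\in\mathcal G}\,[X_r]\big).$$

Since $0\preceq\bar\sigma_r\preceq\sigma_r$, we have $\|\bar\sigma_r\|_2\le\|\sigma_r\|_2$.

Conjugation of $X$ induces a unitary representation on these operators. Let $\mathcal T$ be its average over one step, and let $\Pi$ be its Haar average. Then $\Pi$ is an orthogonal projection and $\mathcal T\Pi=\Pi\mathcal T=\Pi$.

For $X\in\mathcal G$, we have $\|\Pi[X]\|_2^2=\langle[X],\Pi[X]\rangle\le\alpha$. By convexity, $\|\Pi\bar\sigma_r\|_2^2\le\alpha$. The operator $\sigma_{r+1}$ is a unitary conjugate of $\mathcal T\bar\sigma_r$, so (S1) gives

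$$\|\sigma_{r+1}\|_2^2\le\|\Pi\bar\sigma_r\|_2^2+\lambda^2\|(1-\Pi)\bar\sigma_r\|_2^2\le(1-\lambda^2)\alpha+\lambda^2\|\sigma_r\|_2^2.$$

Hence $\|\sigma_q\|_2^2\le\alpha+\lambda^{2q}$. The same argument applies to the operator $\sigma'_q$ of the walk $Y$. By independence, the expectation in the lemma equals $\operatorname{tr}\sigma_q\sigma'_q$. Apply Cauchy–Schwarz. ∎

## B Detailed proofs

### B.1 Proof of Theorem 1

We use repeatedly that $M\kappa\le1/200$. By (1), we may also assume that $d$ exceeds any prescribed fixed power of $1/\kappa$.

**Step 1: interval amplitudes.** Let $R_l$ and $R'_l$ be the layers at $\theta$ and $\theta'$. The generators within a layer have disjoint supports, so

$$R_lR_l'^\dagger=R_l'^\dagger R_l=c_lI+2B_l,\qquad c_l=\prod_{\mu\in\text{layer }l}\cos(\theta_\mu-\theta'_\mu),$$

with $\operatorname{tr}B_l=0$ and $\|B_l\|\le1$. Define $\mathcal S_l(X)=R_lXR_l'^\dagger$ and $\mathcal W_l(X)=W_lXW_l^\dagger$. For $0\le i<j\le D$, put

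$$\mathcal U_{ij}=\mathcal W_j\mathcal S_{j-1}\mathcal W_{j-1}\cdots\mathcal S_{i+1}\mathcal W_{i+1}.$$

For $i\ge1$, put $Z_{ij}=\tau[B_j\,\mathcal U_{ij}(B_i)]$.

We have $\operatorname{tr}\mathcal S_l(X)=c_l\operatorname{tr}X+2\operatorname{tr}B_lX$ and $\mathcal S_l(I)=c_lI+2B_l$. Iterating these two identities gives

$$|\tau[\mathcal U_{il}(B_i)]|\le2\sum_{i<p<l}|Z_{ip}|,\qquad |\tau[B_j\,\mathcal U_{lj}(I)]|\le2\sum_{l<p<j}|Z_{pj}|.\tag{S3}$$

Let $\varrho$ be the input state on the $N$ circuit qubits. The overlap in (2) equals $\operatorname{tr}\mathcal S_D\mathcal U_{0D}(\varrho)$. The first identity therefore also gives

$$\Big|\langle\psi(\theta')|\psi(\theta)\rangle-\prod_lc_l\Big|\le2\sum_{j=1}^D|\xi_j|,\qquad \xi_j=\operatorname{tr}[B_j\,\mathcal U_{0j}(\varrho)].\tag{S4}$$

Take a uniform grid with $\lfloor\kappa^{-8}\rfloor$ points per angle in $[0,2\pi)$. The quantities $Z_{ij}$, $\xi_j$, the overlap and $\prod_lc_l$ are each 1-Lipschitz in every angle. Rounding $(\theta,\theta')$ to the grid changes each of them by at most $8M\kappa^8\le\kappa^7$.

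**Step 2: all interval amplitudes are small.** We claim that, with probability at least $1-\kappa$,

$$\sup_{\theta,\theta'}|Z_{ij}|\le\kappa^6\qquad\text{for all }1\le i<j\le D.\tag{S5}$$

If (S5) fails, there is a *minimal* interval $(i,j)$, for which it fails while holding on every proper subinterval. We bound the probability that a given interval is minimal. Put $k=j-i$ and $t=20nk\le20M^2$.

Fix a grid point. Cut the $k\ell$ steps of $\mathcal U_{ij}$ into two halves of $q=k\ell/2$ steps. Evolve $X_0=B_i/\sqrt d$ forward through the first half. Evolve $Y_0=B_j^\dagger/\sqrt d$ backward through the second half by the adjoint maps. These are independent walks, and $Z_{ij}=\langle Y_q,X_q\rangle$.

Conjugation preserves the trace. The traces of the two walks before each step are therefore those controlled by (S3), whose sums involve only proper subintervals of $(i,j)$. If the interval is minimal, both walks thus lie, before each of their steps, in

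$$\mathcal G=\{A/\sqrt d:\ \|A\|\le1,\ |\tau A|\le\kappa^5\}.$$

For such $A$, the function $V\mapsto\tau(A^\dagger VAV^\dagger)$ has Haar mean $|\tau A|^2\le\kappa^{10}$. It is $2/\sqrt d$-Lipschitz. Since $C\sqrt t/d\le\kappa^{10}$, (S2) allows us to take $\alpha=(2\kappa^{10})^{2t}$.

By (1), $\lambda^{2q}\le\kappa^{400nk}\le\alpha$. Lemma S1 and Markov's inequality give

$$\Pr\big(E\cap E'\cap\{|Z_{ij}|>\kappa^6/2\}\big)\le2(4\kappa^4)^{2t}\le2\kappa^{40nk}.$$

Minimality implies this event at some grid point. The event depends on at most $2n(k+1)\le4nk$ angles, so there are at most $\kappa^{-32nk}$ relevant grid points. The interval is therefore minimal with probability at most $2\kappa^8$. Summing over at most $M^2/2$ intervals proves (S5).

**Step 3: the input state.**

*Case (a).* Here $\varrho=I/d$. Equations (S3) and (S5) give $|\xi_j|\le\kappa^5$. By (S4),

$$\Big|\tau[\mathbf U(\theta')^\dagger\mathbf U(\theta)]-\prod_lc_l\Big|\le\kappa^4\qquad\text{for all }\theta,\theta'.\tag{S6}$$

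*Case (b).* Condition on blocks satisfying (S6). Fix a grid point, put $A=\mathbf U(\theta')^\dagger\mathbf U(\theta)$, and let $|\chi\rangle$ be the input. Take $t=\lceil40M\log(1/\kappa)/\log d\rceil\le40M$. Since $\|A-\tau(A)I\|_2\le\sqrt d$, (S1) and (S2) give

$$\mathbb E|\langle\chi|A|\chi\rangle-\tau A|^{2t}\le(Ct/d)^t+\lambda^{\ell_0}d^t.$$

The assumption on $\ell_0$ gives $\lambda^{\ell_0}\le d^{-2t}$. A deviation above $\kappa^3$ therefore has probability at most

$$(Ct\kappa^{-6}/d)^t\le d^{-t/2}\le\kappa^{20M}.$$

There are at most $\kappa^{-16M}$ grid points. Except with probability $\kappa$, the error in (2) is at most $\kappa^3+\kappa^4+2\kappa^7\le\kappa^2$.

*Case (c).* Fix $j$ and a grid point, and put $t=20nj$. Cut $\mathcal U_{0j}$ in half as in Step 2, now with $X_0=\varrho$. Then $\xi_j=\sqrt d\,\langle Y_q,X_q\rangle$. On the event (S5), the backward walk stays in $\mathcal G$.

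The forward walk always has the form $|x\rangle\langle y|$ for unit vectors $x,y$. By Cauchy–Schwarz, its Haar moment is at most

$$\mathbb E|V_{11}|^{4t}=\binom{d+2t-1}{2t}^{-1}\le(2t/d)^{2t}.$$

Since $\ell\ge CnN$, we have $\lambda^{2q}\le d^{-2t}\le\kappa^{20t}$. Lemma S1 gives

$$\mathbb E\big[1_{\text{(S5)}}|\xi_j|^{2t}\big]\le2(4t\kappa^{10})^t.$$

Thus (S5) and $|\xi_j|>\kappa^3/2$ hold together with probability at most $2(16t\kappa^4)^t\le2\kappa^{40nj}$. Sum over at most $\kappa^{-16nj}$ grid points and over $j$. Except with a further probability $\kappa$, we get $\sup|\xi_j|\le\kappa^3$ for all $j$. Now (S4) gives (2).

In each case the total failure probability is at most $2\kappa\le\eta$. ∎

### B.2 Proof of Theorem 2

Let $v(\theta)=\bigotimes_\mu(\cos\theta_\mu,\sin\theta_\mu)$. Expanding each rotation as $\cos\theta_\mu-i\sin\theta_\mu\,\Omega_\mu$ gives a linear map $J$ on $(\mathbb C^2)^{\otimes M}$ with $|\psi(\theta)\rangle=Jv(\theta)$. Define the norm

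$$\|x\|_*=\inf\Big\{\sum_k|a_k|:\ x=\sum_ka_k\,v(\theta^{(k)})\Big\}.$$

Both $\|x\|$ and $\|Jx\|$ are at most $\|x\|_*$. By (2),

$$|\langle Jx,Jy\rangle-\langle x,y\rangle|\le\kappa^2\|x\|_*\|y\|_*.\tag{S7}$$

**Lemma S2.** *For every target $\rho$, there are linear maps $\Lambda,\widetilde\Lambda$ from $(\mathbb R^2)^{\otimes M}$ to a real Euclidean space such that*

$$F(\theta)=\|\Lambda v(\theta)\|^2,\qquad\|\Lambda x\|\le\|x\|_*,\qquad\|\widetilde\Lambda\|_2\le1,\qquad\|(\Lambda-\widetilde\Lambda)x\|\le\kappa\|x\|_*.$$

**Proof.** For a pure target $|\phi\rangle$, put $\Lambda x=\langle\phi|Jx\rangle$. By (S7), $|\Lambda x|\le\|x\|+\kappa\|x\|_*$. Use the Hahn–Banach theorem to extend $(x,x)\mapsto\Lambda x$ to all pairs $(x,y)$, keeping the bound $\|x\|+\kappa\|y\|_*$. This writes $\Lambda$ as a functional $\widetilde\Lambda$ of Euclidean norm at most $1$, plus a functional bounded by $\kappa\|\cdot\|_*$. Restrict to real vectors and identify $\mathbb C$ with $\mathbb R^2$.

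For $\rho=\sum_kp_k|\phi_k\rangle\langle\phi_k|$, stack the maps for the $\phi_k$ with weights $\sqrt{p_k}$. ∎

Rotating each tensor factor preserves both norms, so we may assume that $\theta^\star=0$. Put

$$u=v(0),\qquad v=v(\delta),\qquad m=\sum_\mu\sin^2\delta_\mu.$$

Inequality (3) is trivial if $m=0$ or $F\equiv0$, so we exclude these cases.

**Step 1: excitations.** Decompose $v=\sum_kv_k$ by Hamming weight. Then $\|v_k\|^2=\Pr(H=k)$, where $H$ is a sum of independent Bernoulli variables with means $\sin^2\delta_\mu$. In particular,

$$\mathbb EH=m,\qquad\operatorname{Var}H\le m,\qquad\mathbb EH(H-1)\le m^2.$$

Define

$$w=v-v_0,\qquad y=\frac1m\sum_kkv_k,\qquad g=y-\frac{v_1}m,\qquad h=y-\frac w2.$$

Since $k^2\le2k(k-1)$ for $k\ge2$,

$$g\perp u,\qquad\|g\|^2\le2.\tag{S8}$$

Let $p=\|w\|^2=\Pr(H\ge1)\le m$. We have $\langle w,y\rangle=1$ and $\|y\|^2\le1+1/m$. Hence $\langle w,h\rangle=1-p/2$ and $\|h\|^2\le1/m+p/4$. It follows that

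$$\tfrac12\big(\|w\|\|h\|+\langle w,h\rangle\big)\le\tfrac12\big(\sqrt{1+p^2/4}+1-p/2\big)\le1.\tag{S9}$$

The left side is the largest eigenvalue of $\frac12(wh^T+hw^T)$.

We also need bounds in $\|\cdot\|_*$. Let $S=\sum_\mu|\sin\delta_\mu|\le\sqrt{Mm}$. Expanding $w$ by the position of its first excitation gives $\|w\|_*\le S$. Clearly also $\|w\|_*\le2$.

Let $v^{(\mu)}$ be $v$ with its $\mu$-th factor replaced by $(0,1)$. Then $my=\sum_\mu\sin\delta_\mu\,v^{(\mu)}$, so $\|y\|_*\le S/m$. To obtain $mg$, remove from each $v^{(\mu)}$ its component with no other excitation. The first-excitation expansion then gives $\|mg\|_*\le S^2$. Therefore

$$\|g\|_*\le M,\qquad\|w\|_*\|h\|_*\le M+2\le3M.\tag{S10}$$

These bounds are uniform as $m\to0$.

**Step 2: optimality.** Split $\Lambda=(\Lambda_0,\Lambda_1)$, where $\Lambda_0$ is the scalar component along $\Lambda u$ and $\Lambda_1$ is the orthogonal component. Split $\widetilde\Lambda$ along the same directions. Then $(\Lambda_0u)^2=1-\mathcal L_{\min}$ and $\Lambda_1v=\Lambda_1w$.

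Since $\nabla F(0)=0$, the functional $\Lambda_0$ vanishes on all vectors of weight one. Thus $\Lambda_0y=\Lambda_0g$, and

$$\langle\Lambda v,\Lambda y\rangle-\tfrac12F=\Lambda_0v\,\Lambda_0g-\tfrac12(\Lambda_0v)^2+\langle\Lambda_1w,\Lambda_1h\rangle\le\Phi(\Lambda)-(1-\mathcal L_{\min}),$$

where

$$\Phi(\Lambda)=(\Lambda_0u)^2+\tfrac12(\Lambda_0g)^2+\langle\Lambda_1w,\Lambda_1h\rangle.$$

By (S8) and (S9),

$$\Phi(\widetilde\Lambda)\le\|\widetilde\Lambda_0\|_2^2+\|\widetilde\Lambda_1\|_2^2\le1.$$

By Lemma S2, (S8) and (S10), replacing $\widetilde\Lambda$ by $\Lambda$ increases the three terms by at most $2\kappa$, $2\kappa M$ and $6\kappa M$, respectively. Hence $\Phi(\Lambda)\le1+10\kappa M$, and

$$\langle\Lambda v,\Lambda y\rangle\le\tfrac12F+\mathcal L_{\min}+\tfrac12\eta.\tag{S11}$$

Differentiating one tensor factor at a time gives

$$\sum_\mu\sin\delta_\mu\cos\delta_\mu\,\partial_\mu v=m(y-v).$$

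The left side of (3) therefore equals $2m(F-\langle\Lambda v,\Lambda y\rangle)$. Equation (S11) proves (3).

**Step 3: curvature.** Along a unit direction $b\in\mathbb R^M$,

$$\ddot v=-v+2\sum_{\mu<\nu}b_\mu b_\nu\,\partial_\mu\partial_\nu v.$$

The vectors on the right are orthonormal product vectors. Thus $\|\ddot v\|\le\sqrt3$ and $\|\ddot v\|_*\le M$. Consequently,

$$\ddot{\mathcal L}=-2\|\Lambda\dot v\|^2-2\langle\Lambda v,\Lambda\ddot v\rangle\le2(\sqrt3+\kappa M)\le4.$$

Choose representatives with $|\delta_\mu|\le\pi/2$. Taylor's theorem at $\theta^\star$ gives $\mathcal L-\mathcal L_{\min}\le2\|\delta\|^2\le5m$. Cauchy–Schwarz in (3) gives $\|\nabla\mathcal L\|\ge\gamma\sqrt m$. Together these prove (4). ∎

### B.3 Proof of Proposition 3

Choose $\omega\in(0,\pi/4)$ with $1/3<\sin^2\omega<1/3+s$. Since $\tan^2\omega>1/2$, we can choose $k$ with $\tan^2\omega>k/(2k-2)$.

Let $e_j\in(\mathbb R^2)^{\otimes k}$ be the normalized sum of the basis vectors of weight $j$. Put $x=\cos\omega\,e_0+\sin\omega\,e_2$, and consider $A(\theta)=\langle x,v(\theta)\rangle$ on $[-\pi/2,\pi/2]^k$. In the interior of this cube, with $z_\mu=\tan\theta_\mu$,

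$$A=\prod_\mu\cos\theta_\mu\left[\cos\omega+\sin\omega\,\frac{(\sum_\mu z_\mu)^2-\sum_\mu z_\mu^2}{2\binom k2^{1/2}}\right].$$

Let $O_\pm$ be the part of the open cube on which $\pm\sum_\mu z_\mu>0$.

Throughout the cube, $A\ge-\sin\omega$. On its faces, $A\le\sin\omega$. Where $\sum_\mu z_\mu=0$, we have $A\le\cos\omega$. Hence $|A|\le\cos\omega$ on the boundaries of $O_\pm$.

On the diagonal $\theta_\mu=r$,

$$A=\cos\omega+r^2\Big[\tbinom k2^{1/2}\sin\omega-\tfrac k2\cos\omega\Big]+O(r^4).$$

The bracket is positive by the choice of $k$. Since $A$ is even, it attains the same maximum $A^*>\cos\omega$ in the interior of each region.

Choose $0<b<(A^*-\cos\omega)/2$ and put $A_b=A+b\langle e_1,v\rangle$. The added term is positive on $O_+$ and negative on $O_-$. Therefore

$$\max_{\partial O_-}|A_b|\le\cos\omega+b<A^*-b\le\max_{\overline{O_-}}|A_b|\le A^*<\max_{\overline{O_+}}|A_b|.\tag{S12}$$

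Now set

$$x'=\frac{x+be_1}{\sqrt{1+b^2}}\otimes(1,0)^{\otimes(M-k)},\qquad|\phi\rangle=\frac{Jx'}{\|Jx'\|}.$$

Since $\|x'\|_*\le2^{k/2}$, (S7) gives, uniformly in $\theta$ and for large $M$,

$$\sqrt{F(\theta)}=\frac{|A_b(\theta_1,\dots,\theta_k)|}{\sqrt{1+b^2}}\prod_{\mu>k}|\cos\theta_\mu|+O(2^k\kappa^2).$$

The error tends to zero as $M\to\infty$, while the strict gaps in (S12) do not depend on $M$. For large $M$, the maximum of $F$ over $\overline{O_-}\times\mathbb R^{M-k}$ is therefore attained in the interior and is not global. Since $(A^*-b)/\sqrt{1+b^2}>\cos\omega$, its value exceeds $\cos^2\omega>2/3-s$. ∎

### B.4 Proof of Corollary 4 and of (5)

Let $\Delta=\mathcal L-\mathcal L_{\min}$. Suppose that a step of size $1/4$ uses a gradient estimate with Euclidean error at most $\zeta$. The Hessian bound gives

$$\Delta_{k+1}\le\Delta_k-\tfrac18\|\nabla\mathcal L(\theta^{(k)})\|^2+\tfrac18\zeta^2.$$

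If $\zeta=0$, the loss never increases, so $\gamma(\theta^{(k)})\ge\gamma$. Equation (4) then proves part 1. A step on the largest coordinate lowers the loss by at least $\|\nabla\mathcal L\|^2/(8M)$, which proves part 2.

For part 3, take $\zeta^2=\gamma^2\epsilon/40$. While $\gamma(\theta^{(k)})\ge\gamma/2$,

$$\Delta_{k+1}-\epsilon/2\le(1-\gamma^2/160)(\Delta_k-\epsilon/2).$$

By induction, $\Delta_k\le\max(\Delta_0,\epsilon/2)$, so the condition $\gamma(\theta^{(k)})\ge\gamma/2$ persists. Thus $\lceil160\gamma^{-2}\log(2/\epsilon)\rceil$ steps suffice.

Each $\partial_\mu\mathcal L$ is the difference of the losses at the two shifts $\theta_\mu\pm\pi/4$. By Hoeffding's inequality, $\widetilde O(M/\zeta^2)$ swap tests estimate each loss to within $\zeta/(2\sqrt M)$. A union bound over coordinates and steps proves part 3.

Finally, $\mathbb E\,vv^T=2^{-M}I$ for uniform $\theta$. Lemma S2 gives $\mathbb EF\le2(2^{-M}+\kappa^2)$. Since $(\partial_\mu F)^2=4\langle\Lambda v,\Lambda\partial_\mu v\rangle^2\le4F$, (5) follows. ∎

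## C Constant-loss sections

We prove Theorem 5. Let $Q(f)=\Pr(F>f)$. If every gate is within distance $s/(4K)$ of a maximizing choice, then $F>F_{\max}-s$. Each gate has at most 15 real dimensions, so for $s\le1/2$,

$$\log\frac1{Q(F_{\max}-s)}\le CK\log(K/s).\tag{S13}$$

For each gate $g_j$, choose one of its qubits. Let $\nabla_jF\in\mathbb R^3$ consist of the derivatives generated by $X,Y,Z$ on that qubit.

**Lemma S3.** *The variable $F$ has a density on $(0,1]$. For every Borel set $I\subset(0,1]$ and every $j$,*

$$\mathbb E\big[1_{F\in I}\,\|\nabla_jF\|^2/F\big]\ge4\int_IQ(f)\,df.$$

**Proof.** Replace $g_j$ by $hg_j$, where $h$ is an independent Haar element of $SU(2)\cong S^3$ on the chosen qubit. This does not change the distribution. Condition on everything except $h$.

The amplitude $\langle\phi|\psi\rangle$ is a real-linear map from $h\in\mathbb R^4$ to $\mathbb C$, so it vanishes on a plane. Write $h=(\cos\beta\,\omega_1,\sin\beta\,\omega_2)$, where $\omega_2$ is a unit vector in that plane and $\omega_1$ is a unit vector in its complement. Then $F=F_0\cos^2\beta$, where $F_0$ does not depend on $\beta$. The variable $\cos^2\beta$ is uniform on $[0,1]$ and independent of $F_0$.

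The three Pauli directions form an orthonormal frame on $S^3$. Hence

$$\|\nabla_jF\|^2\ge(\partial_\beta F)^2=4F(F_0-F).$$

The expectation in the lemma is therefore at least

$$4\int_I\mathbb E\big[1_{F_0>f}(1-f/F_0)\big]\,df=4\int_IQ(f)\,df.\qquad∎$$

**Part 1.** Summing Lemma S3 over $j$ gives, for almost every $f$,

$$-Q'(f)\,\mathbb E\big[\|\nabla F\|^2\mid F=f\big]\ge4KfQ(f).$$

By (S13), the integral of $-Q'/Q$ over $(0,F_{\max}-s)$ is at most $CK\log(K/s)$. Thus $-Q'/Q\le CKs^{-1}\log(K/s)$ on this interval, outside a set of measure $s$. Substituting proves part 1.

**Part 2.** For the last gate, the derivative generated by $P$ is

$$2\sqrt{1-F}\,\operatorname{Im}\big(\bar a\langle\phi|P|\psi^\perp\rangle\big).$$

Hence $\|\nabla_KF\|^2/F\le4\sum_{P=X,Y,Z}|\langle\phi|P|\psi^\perp\rangle|^2$. If the section is a subspace 1-design with relative error $1$, the conditional mean of the right side is at most $48/d$.

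Apply Lemma S3 with $I=(f,f+1/d]$. It gives

$$48\,\big[Q(f)-Q(f+1/d)\big]\ge4\,Q(f+1/d).$$

Thus $\log Q(f)-\log Q(f+1/d)\ge\log(13/12)$ at every such $f$. The left side is always nonnegative. By (S13), its integral over $(0,F_{\max}-2/d)$ is at most $CK\log(Kd)/d$. The remaining values of $f$ have measure at most $2/d$. This proves part 2.

**Part 3.** Let $r=d^{-c}$, where $c$ is a large constant. The ball of radius $r$ around the input has measure at least $(r/3)^{2d}$ in the unit sphere of $\mathbb C^d$. Its uniform density therefore has $L^2$ norm at most $(3/r)^d$.

By (S1), after $k$ steps this density is within total variation distance $\lambda^k(3/r)^d$ of the uniform one. For $k\ge CNd$, this is at most $d^{-cd}$. We can thus couple the output $\psi$ to a Haar state $\chi$ so that $\|\psi-\chi\|\le r$, except with probability $d^{-cd}$.

The fidelity of $\chi$ has density $(d-1)(1-x)^{d-2}$ and is independent of the Haar state $\chi^\perp$. It lies in $(f,f+1/d]$ with probability at least $\frac12(1-f)^{d-1}\ge d^{-d}$. The probability that it lies within $2r$ of an endpoint is an $O(rd^2)$ fraction of the probability of the section.

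On the section, $1-F\ge1/d$. The coupling therefore gives $\|\psi^\perp-\chi^\perp\|\le2r\sqrt d$. It follows that the two conditional second moments differ by $O(rd^2)$ in trace norm.

Both moments are supported on the symmetric square of $\phi^\perp$, where the Haar moment is $2/(d(d-1))$ times the identity. The relative error is thus $O(rd^4)$, which is at most $1/d$ for large $c$. ∎
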